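\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\SVP}{\mathrm{GapSVP}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Lattice hardness of reducing the integrality violation\\ in binary linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
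\maketitle

\begin{abstract}
Suppose that a polytope $P\subseteq[0,1]^p$, given by linear inequalities, contains a $0/1$ point. We ask how far from $1/2$ an efficient algorithm can place all coordinates of a point of $P$. A random walk of Brakensiek and Guruswami reaches distance $(\log p)/p$ in polynomial time, and reaching any constant distance is NP-hard. We show that the random walk has the optimal exponent under a standard worst-case lattice assumption. For every fixed $\varepsilon>0$, a polynomial-time algorithm that reaches distance $p^{-1+\varepsilon}$ would approximate the length of a shortest lattice vector within a polynomial factor in randomized polynomial time. Combined with a recent theorem of Hair and Sahai, our method also shows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, distance $p^{-c_0}$ cannot be reached in polynomial time for some absolute $c_0>0$. For general integer variables, the same holds for distance $p^{-1/2+\varepsilon}$ from the half-integers. The lower bounds for binary programs already apply to the first restoration phase of the branch-and-filter method.
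\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the binary feasibility problem
\begin{equation}\label{eq:bp}
 \text{find } x\in P\cap\{0,1\}^p,\qquad P=\{x\in[0,1]^p: Ax\le b\},
\end{equation}
with rational data, and the weaker task of finding a point of $P$ with small \emph{integrality violation}
\[
 h(x):=\max_{1\le i\le p}\dist(x_i,\Z)\in[0,1/2].
\]
Solvers accept a point once $h$ falls below a tolerance, and heuristics such as the feasibility pump \cite{FGL} try to move points of $P$ towards integrality. The branch-and-filter method of Dimou \cite{Dimou} makes $h$ a measure of progress for the whole search. Its number of outer iterations is explicitly bounded, and the difficult work is left to a restoration oracle. This oracle need not solve an integer program: it may return a fractional point whose violation is a little smaller than those seen before. The question raised in \cite{Dimou} is when such fractional progress is a cheap substitute for integer optimization. We study its most basic form: \emph{if \eqref{eq:bp} is feasible, how small a violation can be reached in polynomial time?}

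Every point has $h\le1/2$, so we call $1/2-h(x)$ the \emph{margin} of $x$. Two bounds were known. The random walk of Brakensiek and Guruswami \cite{BG} reaches a margin of order $(\log p)/p$ in polynomial time. Every constant margin is NP-hard to reach, by a theorem of Austrin, Guruswami and H{\aa}stad \cite{AGH}. They show that, for each fixed $g$, it is NP-hard to satisfy a $(2g+1)$-CNF formula in which $g$ literals of every clause can be made true simultaneously. A point of the natural relaxation with $h<g/(2g+1)$ rounds to a satisfying assignment. We are not aware of a hardness result for any polynomially small margin.

We show that the lower end of this range gives the correct exponent, provided that the shortest vector problem is hard to approximate within polynomial factors. This is the usual worst-case assumption of lattice cryptography \cite{Peikert}. More precisely, a polynomial-time algorithm with margin $p^{-1+\varepsilon}$ yields a randomized polynomial-time algorithm that approximates the minimum length of a $d$-dimensional lattice within $d^{\mathcal O(1/\varepsilon)}$ (Theorem~\ref{th:main}). Assuming only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we exclude the margin $p^{-c_0}$ for some absolute $c_0>0$ (Theorem~\ref{th:main}), and the margin $p^{-1/2+\varepsilon}$ when general integer variables are allowed (Theorem~\ref{th:general}). These last two statements use the recent hardness results of Hair and Sahai \cite{HS}. The first does not.

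The starting observation is that the average of an odd number $q$ of integer points has margin at least $1/(2q)$. Our reductions enforce a converse. They add random variables in such a way that a point with margin $1/k$ must encode a point with denominator $\mathcal O(k)$, and hence a short lattice vector or a light codeword. The exponent $-1$ comes from the fact that the number of added variables is essentially \emph{linear} in $k$.

Lattice problems were recently used by Del Pia \cite{DelPia} as a source of hardness for a different promise problem, binary programming over polytopes of Chv\'atal rank one. The link between small-ball probabilities and arithmetic structure goes back to Hal\'asz \cite{Halasz}, and our use of it is close to the least common denominator of Rudelson and Vershynin \cite{RV}. We also borrow the sum-check construction of probabilistically checkable proofs \cite{LFKN,BFLS}, the guessing of a residue of a shortest vector \cite{GMSS}, and the scaled copies of disjunctive programming \cite{Balas}.

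Section~\ref{sec:overview} fixes notation and collects the tools. Section~\ref{sec:general} treats general integer variables, where the mechanism is easiest to see. Sections~\ref{sec:cone} and~\ref{sec:binary} prove the main result. Section~\ref{sec:restoration} applies it to the restoration oracle, and Section~\ref{sec:discussion} lists what remains open.

\section{Reduction overview}\label{sec:overview}

\subsection{Notation}

We write $\fr t:=\dist(t,\Z)$. A randomized algorithm is required to succeed with probability at least $2/3$.

\begin{definition}
Let $\delta=\delta(p)>0$. In the problem $\NI(\delta)$ we are given a rational polytope $P\subseteq[0,1]^p$, described by linear inequalities and promised to contain a $0/1$ point. We must find $x\in P$ with $h(x)\le\max\{0,1/2-\delta\}$.
\end{definition}

For a nonsingular $B\in\Z^{d\times d}$, let $\lambda_1(B):=\min\{\norm{Bz}_2:z\in\Z^d\setminus\{0\}\}$. The problem $\SVP_\gamma$ is to distinguish $\lambda_1(B)\le r$ from $\lambda_1(B)>\gamma r$, given $B$ and a rational $r>0$.

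To \emph{expand} an integer unknown \emph{with bound} $\beta\ge1$ means to substitute for it the expression
\begin{equation}\label{eq:expand}
 \sum_{s\ge0:\;2^s\le\beta}2^s(w_s-w_s')
\end{equation}
in new unknowns. With $0/1$ values, \eqref{eq:expand} reaches every integer in $[-\beta,\beta]$. Its absolute value is at most $2\beta K$ if the new unknowns lie in $[0,K]$, and at most $4\beta K$ if they lie in $[-K,K]$.

\subsection{The margin that can be reached}

The following algorithm is the random walk of \cite{BG}. We include a short analysis because $\delta$ depends on $p$ here.

\begin{proposition}\label{prop:walk}
For $\delta\le1/4$, the problem $\NI(\delta)$ can be solved with an expected number of at most $1+4p^2\omega^p$ linear programs, where $\omega:=(1+2\delta)/(1-2\delta)$. This is polynomial if $\delta=\mathcal O((\log p)/p)$.
\end{proposition}

\begin{proof}
Maintain $v\in\{0,1\}^p$, and solve $\min_{x\in P}\max_i|x_i-v_i|$. Stop if the value is at most $1/2-\delta$. Otherwise, since $|x_i-v_i|$ is affine on the cube, duality gives a probability vector $a$ with $\sum_ia_i|x_i-v_i|>1/2-\delta$ on $P$. Flip one coordinate of $v$, drawn from $a$.

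Fix a $0/1$ point of $P$. Its Hamming distance $j$ from $v$ decreases with probability greater than $1/2-\delta$, and the walk stops if $j=0$. Put $\Delta_p:=1$ and $\Delta_j:=(1/2-\delta)^{-1}+\omega\Delta_{j+1}$ for $j<p$. The potential $\Delta_1+\dots+\Delta_j$ lies in $[0,4p^2\omega^p]$, and each flip decreases it by at least $1$ in expectation.
\end{proof}

\subsection{Results from the literature}

Besides Chebyshev's estimates for primes and the Hoeffding and Paley--Zygmund inequalities, we use four results.

\begin{description}
\item[(R1)] \cite{LLL} A lattice basis can be transformed in polynomial time into a basis $b_1,\dots,b_d$ whose Gram--Schmidt decomposition $b_j=b_j^*+\sum_{i<j}\mu_{ji}b_i^*$ satisfies $|\mu_{ji}|\le1/2$ and $\norm{b_{i+1}^*}_2^2\ge\norm{b_i^*}_2^2/2$.

\item[(R2)] \cite{RS} Let $\nu>2D+1$ be prime and let $f:\F_\nu^m\to\F_\nu$. Suppose that
\begin{equation}\label{eq:ldt}
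 \sum_{t=0}^{D+1}(-1)^t\binom{D+1}{t}f(x+tx')=0
\end{equation}
fails for a fraction $\eta\le1/(2(D+2)^2)$ of the pairs $x,x'\in\F_\nu^m$. Then $f$ agrees with a polynomial of total degree at most $D$ on all but a fraction $2\eta$ of $\F_\nu^m$.

\item[(R3)] (\cite{DS}, building on \cite{MR}) A \emph{Label Cover} instance consists of a bipartite graph with sides $V_1,V_2$, a label set $\Sigma$, and a map $\tau_{uv}:\Sigma\to\Sigma\cup\{\bot\}$ for each edge $uv$ with $u\in V_1$. A labeling of the vertices by $\Sigma$ satisfies $uv$ if $\tau_{uv}$ sends the label of $u$ to that of $v$. For every constant $\alpha$, a 3-CNF formula of size $n$ can be transformed in polynomial time into such an instance, with the following property. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $(\log n)^{-\alpha}$ of them.

\item[(R4)] \cite{HS} For every fixed $\varepsilon\in(0,1/2)$, the problem $\SVP_{d^{1/2-\varepsilon}}$ is NP-hard. It is also NP-hard to distinguish whether a binary linear code of length $n$ has minimum distance at most a given integer $w$, or more than $n^{1-\varepsilon}w$.
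\end{description}

\subsection{The sampling mechanism}

We will need lower bounds on the probability that a random sum falls in a short interval. They come from a classical minorant of Selberg type (see \cite{Vaaler}).

\begin{lemma}\label{lem:minorant}
Let $\widehat\psi(\theta):=1-|\theta|+\sin(2\pi|\theta|)/(2\pi)$ on $[-1,1]$, and let $\psi(t):=\int_{-1}^1\widehat\psi(\theta)e^{2\pi i\theta t}\,d\theta$. Then $\psi\le\mathbf 1_{(-1,1)}$. Moreover, $0\le\widehat\psi\le1=\widehat\psi(0)$, and $\widehat\psi\ge1/2$ on $[-1/2,1/2]$.
\end{lemma}

\begin{proof}
Direct integration gives
\[
 \psi(t)=\frac{\sin^2\pi t}{\pi^2}\Big(\frac1{t^2}+\frac1{1-t^2}\Big)=\Big(\frac{\sin\pi t}{\pi t}\Big)^2\frac1{1-t^2}.
\]
This is nonpositive for $|t|\ge1$. For $|t|<1$ it is at most $1$, because $0\le\sin(\pi t)/(\pi t)\le1-t^2$ by the product formula for the sine. Finally, $\widehat\psi$ is nonincreasing on $[0,1]$, with $\widehat\psi(1/2)=1/2$ and $\widehat\psi(1)=0$.
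\end{proof}

The product formula for the cosine similarly gives
\begin{equation}\label{eq:cos}
 |\cos\pi t|\le1-4\fr t^2\qquad\text{for all }t\in\R.
\end{equation}
The next lemma passes from a single point to a whole polytope.

\begin{lemma}\label{lem:sampling}
Let $W,k,g$ be positive integers, let $s,\vartheta>0$, and let $P_0\subseteq[0,W]^n$ be a polytope. Let $L$ be a random linear form whose coefficient vector is integral and has $\ell_1$-norm at most $g$. Suppose that
\[
 \Pr\big[\fr{L(y)-1/2}<1/k\big]\ge\vartheta\qquad\text{for every }y\in P_0.
\]
Draw $M:=\lceil(n\ln(Wkg)+s)/\vartheta\rceil$ independent copies of $L$, and put
\[
 P:=\{(y,L_1(y),\dots,L_M(y)):y\in P_0\}.
\]
Every integer point of $P_0$ extends to an integer point of $P$. With probability at least $1-e^{-s}$, every $x\in P$ has $h(x)>1/2-2/k$.
\end{lemma}

\begin{proof}
The first claim is clear. Cover $[0,W]^n$ by $(Wkg)^n$ cubes of side $1/(kg)$, and select a point of $P_0$ in each cube that meets $P_0$. With probability at least $1-(Wkg)^ne^{-\vartheta M}\ge1-e^{-s}$, each selected point $y$ satisfies $\fr{L_i(y)-1/2}<1/k$ for some $i$. Within a cube, $L_i$ varies by at most $1/k$.
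\end{proof}

Each of our reductions produces a list of polytopes. For a yes-instance one of them has an integer point, and for a no-instance none has a point with the required margin. To decide the instance, we run the hypothetical algorithm on each polytope within its time bound and check the outputs. Repetition makes its error probability negligible.

\section{General integer variables}\label{sec:general}

\begin{theorem}\label{th:general}
Let $\varepsilon\in(0,1/2)$ be fixed. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, for all large $p$ and every rational polytope $P\subseteq\R^p$ that contains an integer point, a point $x\in P$ with $h(x)\le1/2-p^{-1/2+\varepsilon}$.
\end{theorem}

\begin{proof}
Take an instance of the coding problem in (R4), with $n$ large and with parity-check matrix $H\in\{0,1\}^{m\times n}$, $m\le n$. Put $k:=\lfloor n^{1-\varepsilon}\rfloor$. For each $j\in\{1,\dots,n\}$, consider
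\[
 P_0:=\Big\{y=(u,v)\in[0,1]^n\times\R^m:\ Hu=2v,\ u_j=1,\ \sum_iu_i\le w\Big\}\subseteq[0,n]^{n+m}.
\]
If the minimum distance is at most $w$, one of these polytopes has an integer point. Assume from now on that it exceeds $n^{1-\varepsilon}w$, and fix $j$ and $y\in P_0$.

We claim that $\max_i\fr{qy_i}\ge\eta:=1/(n+3)$ for every odd $q\in[1,k]$. Otherwise, round $qy$ to the nearest integer vector $(U,V)$. The entries of $HU-2V$ are integers of absolute value less than $(n+2)\eta$, so they vanish. Likewise $U\ge0$, $\sum_iU_i\le qw$ and $U_j=q$. Then $U\bmod2$ is a nonzero codeword of weight at most $kw$, a contradiction.

Let $L(y):=\sum_{t=1}^g(\epsilon_t-\epsilon_t')y_{J_t}$, with independent uniform indices $J_t$ and independent fair bits $\epsilon_t,\epsilon_t'$. Then
\[
 \varphi(q):=\E\,e^{2\pi iqL(y)}=\big(\E\cos^2(\pi qy_{J_1})\big)^g\ge0 .
\]
By \eqref{eq:cos} and the claim, $\varphi(q)\le(1-2\eta^2/n)^g\le1/(4k)$ for all odd $q$ with $|q|\le k$, for a suitable $g=\mathcal O(n^3\log n)$. Lemma~\ref{lem:minorant} and Poisson summation give
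\[
 \mathbf 1[\fr t<1/k]\ge\sum_{a\in\Z}\psi(k(t-a))=\frac1k\sum_{|q|\le k}\widehat\psi(q/k)e^{2\pi iqt}.
\]
Take expectations at $t=L(y)-1/2$. The terms with even $q$ are nonnegative, so
\[
 \Pr\big[\fr{L(y)-1/2}<1/k\big]\ge\frac1k\sum_{|q|\le k}(-1)^q\widehat\psi(q/k)\varphi(q)\ge\frac1k\Big(1-\frac{2k}{4k}\Big)=\frac1{2k}.
\]

Apply Lemma~\ref{lem:sampling} with $s=n$ for each $j$. We obtain $n$ polytopes in dimension $p=\mathcal O(kn\log n)\le n^2$. With probability at least $1-ne^{-n}$, none of them has a point of margin $2/k$. This completes the reduction, because $p^{-1/2+\varepsilon}\ge n^{-1+2\varepsilon}\ge2/k$.
\end{proof}

\begin{remark}\label{rem:plan}
The forms $L$ above take many integer values. A sum of many nonnegative terms can serve as a \emph{binary} variable if its terms describe mutually exclusive events. We must then force a fractional point to spread its weight over many such events. By (R3) we can do so for polylogarithmically many events. With so few terms, the Fourier argument needs a polylogarithmic fraction of the coordinates of $qy$ to be far from $\Z$, rather than just one. It also needs this for all multipliers $q$, and not only for odd ones. The next section constructs a system with both properties.
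\end{remark}

\section{From lattices to a robust cone}\label{sec:cone}

Throughout Sections~\ref{sec:cone} and~\ref{sec:binary}, we are given a lattice instance $(B,r)$ whose dimension $d$ exceeds a sufficiently large absolute constant. We put
\[
 \ell:=\lceil\log_2d\rceil,\qquad R:=16^\ell,
\]
and we fix an integer $k$ with $2\le k\le2^{\ell^2}$. The instance is \emph{positive} if $\lambda_1(B)\le r$, and \emph{negative} if $\lambda_1(B)>30k\ell r$. All constants hidden in $\mathcal O(\cdot)$ are absolute. In particular, they do not depend on $k$. All constructions run in time polynomial in $k$ and the input length.

\subsection{An integer system with small coefficients}

In the systems below, the unknown $q$ plays the role of a denominator.

\begin{lemma}\label{lem:system}
We can either decide the instance, or construct at most $2kd$ pairs $(A,E)$ of integer matrices as follows. The matrix $A$ acts on $(q,w)\in\Z\times\Z^n$, where $n\le d^3$, and $E\in\Z^{d\times n}$. The number of rows of $A$ and the absolute values of all entries are at most $d^{\mathcal O(1)}$. Moreover:
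\begin{enumerate}
\item[(a)] If the instance is positive, then for some pair there is $w\in\{0,1\}^n$ with $A(1,w)=0$ and $\norm{Ew}_2\le3R$.
\item[(b)] If the instance is negative, then for every pair, every integer solution of $A(q,w)=0$ with $1\le q\le k$ and $\norm w_\infty\le4kn$ satisfies $\norm{Ew}_2\ge14k\ell R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first shorten the numbers. Apply (R1). If $\norm{b_1}_2\le r$, the instance is positive. If $\norm{b_i^*}_2>r$ for all $i$, it is not. Otherwise, let $d'$ be the last index with $\norm{b_{d'}^*}_2\le r$, and let $B':=(b_1,\dots,b_{d'})$. Every lattice vector of length at most $r$ lies in $B'\Z^{d'}$, and $2^{-d/2}r\le\norm{b_i^*}_2\le2^{d/2}r$ for $i\le d'$. The coefficient of $b_i^*$ in $B'z$ is $z_i+\sum_{j>i}\mu_{ji}z_j$. Hence $|z_i|\le2^{d/2}\norm{B'z}_2/r+\frac12\sum_{j>i}|z_j|$, and backward induction gives
\[
 \norm z_\infty\le4^d\norm{B'z}_2/r .
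\]
Put $\rho:=16^d$, and let $C$ be the entrywise rounding of $\rho B'/r$. The entries of $C$ have $\mathcal O(d)$ bits. Since $\norm{Cz-\rho B'z/r}_2\le d^{3/2}\norm z_\infty/2$, we obtain
\begin{equation}\label{eq:C}
 \frac{\rho}{2r}\norm{B'z}_2\le\norm{Cz}_2\le\frac{2\rho}{r}\norm{B'z}_2 .
\end{equation}

Choose a prime $k'\in(k,2k]$. For each $j\le d'$ and each $b\in\{1,\dots,k'-1\}$, consider the equations
\begin{equation}\label{eq:system}
 Cz=\frac\rho R\,e+u,\qquad z_j=bq+k't,
\end{equation}
in integer unknowns $q,t,z,e,u$. Expand $t$ and the entries of $z$ with bound $4^d$, those of $e$ with bound $3R$, and those of $u$ with bound $\rho/R$. This gives $d+1$ homogeneous equations in $n_0=\mathcal O(d^2)$ unknowns, including $w_0:=q$. Their coefficients have at most $S=\mathcal O(d)$ bits.

Write each equation as $\sum_i\alpha_iw_i=0$, with $\alpha_i=\sum_{s<S}2^s\alpha_{is}$ and $\alpha_{is}\in\{0,\pm1\}$. Replace it by
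\[
 \sum_i\alpha_{is}w_i+c_s=2c_{s+1}\quad(0\le s<S),\qquad c_0=c_S=0,
\]
and expand the carries $c_1,\dots,c_{S-1}$ with bound $n_0$. The new equations imply the old one. Conversely, a $0/1$ solution of the old equation has integer carries of absolute value at most $n_0$. Let $A(q,w)=0$ be the resulting system, and let $Ew$ be the expansion of $e$. Then $n=\mathcal O(d^2\log d)$, and the size bounds hold.

For (a), let $B'z$ be a shortest nonzero vector. The entries of $z$ are coprime, so $z_j\equiv b\pmod{k'}$ for one of our pairs $(j,b)$. Take $q=1$ and $e=\lfloor RCz/\rho\rfloor$, and determine $u$ and $t$ from \eqref{eq:system}. By \eqref{eq:C}, $\norm e_2\le2R+\sqrt d\le3R$, and all unknowns respect their bounds.

For (b), a solution gives integers satisfying \eqref{eq:system}. As $z_j\equiv bq\not\equiv0\pmod{k'}$, we have $z\ne0$. Thus $\norm{Cz}_2\ge15k\ell\rho$ by \eqref{eq:C}. Also $\norm u_2\le16kn\sqrt d\,\rho/R\le k\rho$, because $R\ge d^4$. Therefore $\norm e_2\ge(15k\ell-k)R\ge14k\ell R$.
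\end{proof}

\subsection{Random forms}

We next arrange that every candidate $(q,w)$ fails a constant fraction of a list of conditions. Let $\mathcal N$ be the set of primes in $(\ell^5,2\ell^5]$, and let $Q$ be their product. We have $|\mathcal N|\le\ell^5$ and $\log Q=\Theta(\ell^5)$. In particular, $Q$ exceeds any quantity of the form $kd^{\mathcal O(1)}$.

Fix a pair $(A,E)$. Draw $M:=d^4$ independent linear forms $\Phi_i(q,w)$, with bounds $\beta_i$. Each has one of the following two types, with equal probability.
\begin{description}
\item[Type I.] $\Phi_i=s^\top w+c^\top A(q,w)$ and $\beta_i=n$. Here $s\in\{0,1\}^n$ is uniform, and the entries of $c$ are independent and uniform in $\{0,\dots,Q-1\}$.
\item[Type II.] $\Phi_i=s^\top Ew$ and $\beta_i=3\ell R$. Here $s\in\{\pm1\}^d$ is uniform.
\end{description}

\begin{lemma}\label{lem:forms}
For a pair as in Lemma~\ref{lem:system}(a), the following holds with probability at least $0.9$:
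\begin{description}
\item[(Y)] Some $w\in\{0,1\}^n$ satisfies $|\Phi_i(1,w)|\le\beta_i$ for all $i$.
\end{description}
For each pair of a negative instance, the following holds with probability at least $1-e^{-d}$:
\begin{description}
\item[(N)] For all $q\in\{1,\dots,k\}$ and $w\in\Z^n$, at least $M/20$ indices satisfy $\dist(\Phi_i(q,w),Q\Z)>2k\beta_i$.
\end{description}
\end{lemma}

\begin{proof}
The vector $w$ of Lemma~\ref{lem:system}(a) satisfies every bound of type~I. By Hoeffding's inequality, it violates a bound of type~II with probability at most $2e^{-\ell^2/2}$. A union bound gives the first claim.

For the second, fix $(q,w)$. Only $w\bmod Q$ matters, so assume that $\norm w_\infty\le Q/2$. Call a form \emph{large} if it satisfies the inequality in (N). There are three cases.
\begin{itemize}
\item[--] Suppose that $|w_j|>4kn$ for some $j$. Changing $s_j$ changes a form of type~I by $\pm w_j$, so at least one of the two choices of $s_j$ makes it large.
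\item[--] Suppose that $\norm w_\infty\le4kn$ and $A(q,w)\ne0$. The entries of $A(q,w)$ are less than $Q$ in absolute value. Hence $c^\top A(q,w)$ is uniform on a subgroup of $\Z/Q\Z$ of some order $a\ge2$. An arc of length $4kn<Q/4$ contains at most $\lceil a/4\rceil\le a/2$ points of a coset of this subgroup. So a form of type~I is large with probability at least $1/2$.
\item[--] Otherwise, $\norm{Ew}_2\ge14k\ell R$ by Lemma~\ref{lem:system}(b). For $s\in\{\pm1\}^d$ we have $\E(s^\top Ew)^4\le3\norm{Ew}_2^4$. By the Paley--Zygmund inequality, $|s^\top Ew|\ge7k\ell R$ with probability at least $3/16$. Since $|s^\top Ew|\le kd^{\mathcal O(1)}<Q/2$, the form of type~II is then large.
\end{itemize}
In every case, each form is large with probability at least $3/32$. By Hoeffding's inequality, fewer than $M/20$ forms are large with probability at most $e^{-M/300}$. There are $kQ^n=e^{\mathcal O(d^3\ell^5)}$ choices of $(q,w\bmod Q)$, and a union bound finishes the proof.
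\end{proof}

\subsection{Local tests}

The forms $\Phi_i$ are dense. We now certify their values by short \emph{linear} congruences, using the sum-check construction \cite{LFKN,BFLS} once for each prime in $\mathcal N$.

Let $H:=\{0,\dots,\ell-1\}$ and $D:=\ell^2$, and let $m$ be least with $\ell^m\ge n$. Then $m\le\ell$, and $\nu^m\le(\ell n)^6$ for $\nu\in\mathcal N$. Identify the coordinates of $w$ with points of $H^m$. Padding with zero coefficients, write
\[
 \Phi_i(q,w)=a_{i0}q+\sum_{t\in H^m}a_i(t)w_t .
\]
For $\nu\in\mathcal N$, let $\widehat a_i$ be the polynomial over $\F_\nu$ that extends $a_i$ and has degree less than $\ell$ in each variable.

The unknowns are $q$, integers $\xi_1,\dots,\xi_M$, and, separately for each $\nu\in\mathcal N$, integer tables
\[
 f(x)\quad(x\in\F_\nu^m),\qquad g_{ij}(x)\quad(1\le i\le M,\ 0\le j\le m,\ x\in\F_\nu^j).
\]
A \emph{random test} is specified by choosing $\nu\in\mathcal N$, then $i\le M$ and $x,x'\in\F_\nu^m$, all uniformly. It consists of the following homogeneous linear congruences modulo $\nu$.
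\begin{description}
\item[(T1)] The relation \eqref{eq:ldt} holds at $(x,x')$.
\item[(T2)] For $j=1,\dots,m$, the function $t\mapsto g_{ij}(x_1,\dots,x_{j-1},t)$ on $\F_\nu$ is a polynomial of degree at most $2D$, and its sum over $t\in H$ is $g_{i,j-1}(x_1,\dots,x_{j-1})$.
\item[(T3)] $g_{im}(x)\equiv\widehat a_i(x)f(x)$ and $\xi_i\equiv a_{i0}q+g_{i0}$.
\end{description}
There are $d^{\mathcal O(1)}$ tests and unknowns, and each test has $\ell^{\mathcal O(1)}$ congruences in $\ell^{\mathcal O(1)}$ unknowns.

\begin{lemma}\label{lem:tests}
If (Y) holds, then all tests are passed by an assignment with $q=1$, with $|\xi_i|\le\beta_i$, and with table entries in $\{0,\dots,\nu-1\}$. If (N) holds, then every integer assignment with $1\le q\le k$ and $|\xi_i|\le2k\beta_i$ for all $i$ fails a random test with probability at least $\ell^{-11}$.
\end{lemma}

\begin{proof}
For a polynomial $F$ over $\F_\nu$, define the partial sums
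\[
 g_{ij}^F(x):=\sum_{t\in H^{m-j}}\widehat a_i(x,t)F(x,t),\qquad x\in\F_\nu^j .
\]
Under (Y), let $f$ be the extension of $w$ with degree less than $\ell$ in each variable. Its total degree is at most $D$. The choices $g_{ij}=g^f_{ij}$ and $\xi_i=\Phi_i(1,w)$ pass every test.

Now assume (N), and suppose that an assignment fails with probability less than $\ell^{-11}$. Fix $\nu\in\mathcal N$. Conditionally on $\nu$, the failure probability is less than $\ell^{-6}$. By (R2), the table $f$ agrees modulo $\nu$ with a polynomial $F$ of total degree at most $D$, outside a fraction $2\ell^{-6}$ of the points. Let $w^\nu$ be the vector of values of $F$ at the $n$ chosen points of $H^m$.

We claim that if $\xi_i\not\equiv\Phi_i(q,w^\nu)\pmod\nu$, then at least half of the tests with this $\nu$ and $i$ fail. We may assume that the second congruence of (T3) holds, so that $g_{i0}\not\equiv g_{i0}^F$. Reveal $x_1,\dots,x_m$ in order. Suppose that $g_{i,j-1}$ and $g_{i,j-1}^F$ differ at $(x_1,\dots,x_{j-1})$, and that level $j$ of (T2) holds. Then the restrictions of $g_{ij}$ and $g_{ij}^F$ to the next variable are polynomials of degree at most $2D$ with different sums over $H$. They agree at $x_j$ with probability at most $2D/\nu$. Thus, outside an event of probability $2Dm/\nu\le2\ell^{-2}$, either (T2) fails or $g_{im}(x)\not\equiv\widehat a_i(x)F(x)$. In the latter case (T3) fails, unless $f(x)\not\equiv F(x)$. The claim follows.

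Consequently, $\xi_i\equiv\Phi_i(q,w^\nu)\pmod\nu$ for all but a fraction $2\ell^{-6}$ of the indices $i$. Choose $w\in\Z^n$ with $w\equiv w^\nu\pmod\nu$ for every $\nu\in\mathcal N$. Then $\xi_i\equiv\Phi_i(q,w)\pmod Q$ for all but a fraction $2/\ell<1/20$ of the indices. Since $|\xi_i|\le2k\beta_i$, this contradicts (N).
\end{proof}

\subsection{The cone}

We turn the tests into linear equations over the reals. Expand each $\xi_i$ with bound $\beta_i$, and each table entry with bound $\nu$. In each congruence, reduce all coefficients to $\{0,\dots,\nu-1\}$. It then reads $\sum_j\alpha_jy_j\equiv0\pmod\nu$, where $y_0:=q$ and the other $y_j$ are the unknowns of the expansions. Replace it by the equation $\sum_j\alpha_jy_j=\nu c$, with a new unknown $c$ expanded with bound $1+\sum_j\alpha_j$.

This gives homogeneous equations in $y_0,\dots,y_N$, where $N=d^{\mathcal O(1)}$. For some $\Lambda=\ell^{\mathcal O(1)}$, each test involves at most $\Lambda$ variables, among them $y_0$, and the coefficients of each equation have $\ell_1$-norm at most $\Lambda$. Define
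\[
 \K:=\{y\in\R^{N+1}:\ y\text{ satisfies all the equations, and }0\le y_j\le y_0\text{ for all }j\}.
\]
Let $J$ be the index of a uniformly random variable of a random test. Put $\kappa:=\ell^{-11}/(256\Lambda^3)$.

\begin{definition}
The cone $\K$ is \emph{solvable} if it contains a $0/1$ point with $y_0=1$. It is \emph{robust} if
\begin{equation}\label{eq:robust}
 \E\fr{y_J}^2\ge\kappa\qquad\text{for every }y\in\K\text{ with }1/16\le y_0\le k.
\end{equation}
\end{definition}

\begin{proposition}\label{prop:cone}
If (Y) holds, then $\K$ is solvable. If (N) holds, then $\K$ is robust.
\end{proposition}

\begin{proof}
The first statement follows from Lemma~\ref{lem:tests}. For the second, let $y$ be as in \eqref{eq:robust}. Call a test \emph{fractional} if one of its variables satisfies $\fr{y_j}\ge1/(16\Lambda)$. It suffices to show that a random test is fractional with probability at least $\ell^{-11}$.

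If $\fr{y_0}\ge1/(16\Lambda)$, every test is fractional. Otherwise, put $\bar y_j:=\lfloor y_j+1/2\rfloor$. Since $1/16\le y_0\le k$, we have $1\le\bar y_0\le k$, and $0\le\bar y_j\le k$ for all $j$. Hence $\bar y$ encodes an integer assignment with $1\le q\le k$ and $|\xi_i|\le2k\beta_i$. Consider an equation of a test that is not fractional. Its residual at $\bar y$ is an integer of absolute value at most $1/16$, so it vanishes. The assignment therefore passes every test that is not fractional, and Lemma~\ref{lem:tests} gives the required bound.
\end{proof}

\section{Hardness for binary programs}\label{sec:binary}

\subsection{Spreading the weight}

Set
\[
 g:=\lceil\kappa^{-1}\ln(200k)\rceil,\qquad \zeta:=\frac1{100g}.
\]
Because $k\le2^{\ell^2}$, we have $1/\zeta=\ell^{\mathcal O(1)}$. Solvability of $\K$ can be expressed by a 3-CNF formula of size between $d$ and $d^{\mathcal O(1)}$. Apply (R3) to this formula, with a sufficiently large absolute constant $\alpha$. We obtain a Label Cover instance of size $d^{\mathcal O(1)}$. If $\K$ is solvable, some labeling satisfies all edges. If $\K$ is robust, then it is not solvable, and every labeling satisfies less than a fraction $\zeta$ of the edges.

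The polytope $P_0$ has variables $\sigma_v(a)$ for all vertices $v$ and labels $a$, and variables $y_1^{u,a},\dots,y_N^{u,a}$ for $u\in V_1$ and $a\in\Sigma$. With the conventions $y_0^{u,a}:=\sigma_u(a)$ and $\sigma_v(\bot):=0$, its constraints are
\begin{equation}\label{eq:base}
\begin{aligned}
 &\sigma_v\ge0,\quad \textstyle\sum_{a}\sigma_v(a)=1 &&\text{for all }v\in V_1\cup V_2,\\
 &\sigma_u(a)\le\sigma_v(\tau_{uv}(a)) &&\text{for all edges }uv\text{ and all }a\in\Sigma,\\
 &y^{u,a}\in\K &&\text{for all }u\in V_1\text{ and }a\in\Sigma.
\end{aligned}
\end{equation}
Thus $P_0\subseteq[0,1]^{n_1}$ with $n_1=d^{\mathcal O(1)}$.

\begin{lemma}\label{lem:spread}
If $\K$ is solvable, then $P_0$ contains a $0/1$ point. If $\K$ is robust, then at every point of $P_0$ some $u\in V_1$ satisfies $\max_a\sigma_u(a)<\zeta$.
\end{lemma}

\begin{proof}
In the first case, let $\sigma$ be the indicator of a labeling that satisfies all edges. Put $y^{u,a}:=\sigma_u(a)y^*$, where $y^*$ is a $0/1$ point of $\K$ with $y_0^*=1$.

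In the second case, suppose that every $u\in V_1$ has a label $a_u$ with $\sigma_u(a_u)\ge\zeta$. Give $u$ this label, and draw the label of each $v\in V_2$ from $\sigma_v$. By \eqref{eq:base}, each edge is satisfied with probability at least $\zeta$, a contradiction.
\end{proof}

\subsection{Random binary variables}

Let $T:=|\Sigma|$ and identify $\Sigma$ with $\Z/T\Z$. Make the following choices independently:
\begin{itemize}
\item[--] a uniform vertex $u\in V_1$, and a uniform subset $Z\subseteq\Sigma$;
\item[--] a cyclic interval $I\subseteq\Sigma$, with a uniform starting point and a uniform length in $\{0,\dots,T\}$;
\item[--] for each label $a$, a copy $J_a$ of the index $J$, and two fair bits $\epsilon_a,\epsilon_a'$.
\end{itemize}
Define the linear form
\begin{equation}\label{eq:L}
 L:=\sum_{a\in I\setminus Z}\sigma_u(a)+\sum_{a\in Z}X_a,\qquad
 X_a:=\epsilon_a\,y^{u,a}_{J_a}+\epsilon_a'\big(\sigma_u(a)-y^{u,a}_{J_a}\big).
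\end{equation}
Its coefficient vector is integral and has $\ell_1$-norm at most $2T$. On $P_0$, the label $a$ contributes a number in $[0,\sigma_u(a)]$. Hence $0\le L\le1$, and $L$ can serve as a binary variable.

The next lemma is the central estimate. The interval $I$ brings $L$ near $1/2$, and the terms $X_a$ smooth its distribution down to the scale $1/k$.

\begin{lemma}\label{lem:hit}
Suppose that $\K$ is robust, and let $\delta:=1/(2k)$. At every point of $P_0$,
\[
 \Pr\big[|L-1/2|<\delta\big]\ge\frac{\delta}{80\,|V_1|\,T(T+1)} .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:spread}, with probability at least $1/|V_1|$ the vertex $u$ satisfies $\max_a\sigma_u(a)<\zeta$. Fix such a vertex and omit it from the notation. For $S\subseteq\Sigma$, write $\sigma(S):=\sum_{a\in S}\sigma(a)$.

\underline{\textit{Step 1: a class of comparable weights.}} For $s=1/2,1/4,\dots$, let $G_s:=\{a:s<\sigma(a)\le2s\}$. A nonempty class has $s<\zeta$. Thus the classes with fewer than $g$ labels have total weight at most $4g\zeta=1/25$, and some class has at least $g$ labels. Let $G=G_s$ be such a class with $s$ as large as possible. Call a label \emph{heavy} if its weight exceeds $2s$. The heavy labels have total weight at most $1/25$.

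By symmetry and Hoeffding's inequality, the event
\begin{equation}\label{eq:event}
 \sigma(Z)\le1/2\qquad\text{and}\qquad|G\cap Z|\ge g/4
\end{equation}
has probability at least $1/2-e^{-g/8}\ge1/4$. Fix a set $Z$ that satisfies \eqref{eq:event}, and fix $X_a$ for all $a\in Z\setminus G$. Then
\[
 L-\frac12=Y+\sigma(I\setminus Z)-t,
\]
where
\[
 Y:=\sum_{a\in G\cap Z}\Big(X_a-\frac{\sigma(a)}2\Big),\qquad
 t:=\frac12-\sum_{a\in Z\setminus G}X_a-\frac{\sigma(G\cap Z)}2\in\Big[0,\frac12\Big].
\]

\underline{\textit{Step 2: the choice of the interval.}} Let $W:=\sigma(\Sigma\setminus Z)$, so that $W\ge1/2\ge t$. Define $(S_i)_{i\in\Z}$ by $S_0=0$ and $S_{i+1}-S_i=\sigma(\{i\bmod T\}\setminus Z)$. Then $S_{i+T}=S_i+W$. In each period, the intervals $[S_i,S_{i+1})$ of length more than $2s$ have total length at most $1/25<W/2$. Hence there is a real number $v$ such that
\[
 v\in[S_i,S_{i+1}),\qquad v+t\in[S_j,S_{j+1}),
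\]
where both intervals have length at most $2s$. It follows that $0\le j-i\le T$ and $|S_j-S_i-t|\le2s$. With probability $1/(T(T+1))$, the interval $I$ starts at $i\bmod T$ and has length $j-i$. In that case $L-1/2=Y+b$ for a fixed $b$ with $|b|\le2s$. The choices that determine $Y$ are independent of all those fixed so far. It remains to show that
\begin{equation}\label{eq:local}
 \Pr\big[|Y+b|<\delta\big]\ge\delta/20 .
\end{equation}

\underline{\textit{Step 3: smoothing.}} We have
\[
 \varphi(\theta):=\E\,e^{2\pi i\theta Y}=\prod_{a\in G\cap Z}\E\Big[\cos\big(\pi\theta y^a_J\big)\cos\big(\pi\theta(\sigma(a)-y^a_J)\big)\Big],
\]
which is real and even. By Lemma~\ref{lem:minorant},
\begin{equation}\label{eq:fourier}
 \Pr\big[|Y+b|<\delta\big]\ge\E\,\psi\Big(\frac{Y+b}\delta\Big)
 =\delta\int_{-1/\delta}^{1/\delta}\widehat\psi(\delta\theta)\,\varphi(\theta)\cos(2\pi\theta b)\,d\theta .
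\end{equation}

First let $|\theta|\le1/(16s)$. Then $|\theta|\sigma(a)\le1/8$ for $a\in G$, so $\varphi(\theta)\ge0$. Also $\cos(2\pi\theta b)\ge\cos(\pi/4)$. The integrand is therefore nonnegative in this range. The range contains $[-1/8,1/8]$. On that interval $\widehat\psi(\delta\theta)\ge1/2$, and $\varphi(\theta)\ge\cos(\pi/8)$ because $|Y|\le1/2$. So the integrand is at least $0.3$ there, and the first range contributes at least $0.075\,\delta$ to \eqref{eq:fourier}.

Now let $1/(16s)<|\theta|\le2k$. For $a\in G$, the vector $|\theta|y^a$ lies in $\K$. Its zeroth coordinate $|\theta|\sigma(a)$ lies in $[1/16,k]$, because $s<\sigma(a)<1/2$. By \eqref{eq:cos} and \eqref{eq:robust}, each factor of $\varphi(\theta)$ has absolute value at most $1-4\kappa$. Thus
\[
 |\varphi(\theta)|\le(1-4\kappa)^{g/4}\le e^{-\kappa g}\le\delta/100 .
\]
The second range has length at most $2/\delta$, so it contributes at least $-0.02\,\delta$ to \eqref{eq:fourier}. This proves \eqref{eq:local}.
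\end{proof}

\subsection{The main result}

\begin{theorem}\label{th:reduction}
There are absolute constants $c,d_0$ and a randomized algorithm with the following property. Its input is a lattice instance $(B,r)$ of dimension $d\ge d_0$ and an integer $k$ with $2\le k\le2^{\ell^2}$, where $\ell=\lceil\log_2d\rceil$. In time polynomial in $k$ and the input length, it outputs a list of polytopes, each contained in a cube $[0,1]^p$ with
\[
 p\le k\,d^{\,c}.
\]
With probability at least $0.9$:
\begin{enumerate}
\item if $\lambda_1(B)\le r$, then some polytope of the list contains a $0/1$ point;
\item if $\lambda_1(B)>30k\ell r$, then $h(x)>1/2-1/k$ at every point $x$ of every polytope of the list.
\end{enumerate}
\end{theorem}

\begin{proof}
If Lemma~\ref{lem:system} decides the instance, output $[0,1]$ or the empty list accordingly. Otherwise, for each pair $(A,E)$, draw the forms $\Phi_i$ and construct $\K$ and $P_0$. Then form the polytope $P$ of Lemma~\ref{lem:sampling} from the random form \eqref{eq:L}. In that lemma we take $W=1$ and $s=d$, we replace $k$ by $2k$ and $g$ by $2T$, and we let $\vartheta$ be the bound of Lemma~\ref{lem:hit}. Since $0\le L\le1$ on $P_0$, we have $P\subseteq[0,1]^p$, where
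\[
 p=n_1+\big\lceil160\,k\,|V_1|\,T(T+1)\,\big(n_1\ln(4kT)+d\big)\big\rceil\le kd^{\mathcal O(1)} .
\]

If the instance is positive, then (Y) holds for some pair with probability at least $0.9$. For that pair, $P$ has a $0/1$ point, by Proposition~\ref{prop:cone} and Lemmas~\ref{lem:spread} and~\ref{lem:sampling}.

If the instance is negative, then each cone is robust with probability at least $1-e^{-d}$, by Lemma~\ref{lem:forms} and Proposition~\ref{prop:cone}. Given this, Lemmas~\ref{lem:hit} and~\ref{lem:sampling} show that $h>1/2-1/k$ on $P$ with probability at least $1-e^{-d}$. The total probability of failure is at most $4kde^{-d}<0.1$.
\end{proof}

\begin{theorem}\label{th:main}
There are absolute constants $C,c_0>0$ such that the following hold.
\begin{enumerate}
\item Let $\varepsilon\in(0,1)$ be fixed. If $\NI(p^{-1+\varepsilon})$ can be solved in randomized polynomial time, then so can $\SVP_\gamma$ with $\gamma=d^{C/\varepsilon}$.
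\item If $\NI(p^{-c_0})$ can be solved in randomized polynomial time, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lattice instances of bounded dimension can be solved exactly in polynomial time, so we assume that $d$ is large.

For the first part, apply Theorem~\ref{th:reduction} with $k:=\lceil d^{c/\varepsilon}\rceil$. Then $k\le2^{\ell^2}$ and $30k\ell\le d^{(c+1)/\varepsilon}$. Moreover $p\le k^{1+\varepsilon}$, so $p^{-1+\varepsilon}\ge1/k$. An algorithm for $\NI(p^{-1+\varepsilon})$ therefore distinguishes the two outcomes of the theorem, and we may take $C=c+1$.

For the second part, take $k:=\lceil d^{1/4}\rceil$. Then $30k\ell\le d^{1/3}$, and $\SVP_{d^{1/3}}$ is NP-hard by (R4). Since $p\le k^{1+4c}$, we have $p^{-c_0}\ge1/k$ for $c_0:=1/(1+4c)$.
\end{proof}

\begin{remark}
Suppose that $\SVP_\gamma$ has no randomized polynomial-time algorithm for any polynomial $\gamma$. By Proposition~\ref{prop:walk} and Theorem~\ref{th:main}, for a fixed $\alpha>0$ the problem $\NI(p^{-\alpha})$ is then solvable in randomized polynomial time if and only if $\alpha\ge1$.
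\end{remark}

\section{Consequences for the restoration oracle}\label{sec:restoration}

The filter of \cite{Dimou} stores pairs $(h_i,g_i)$, where the second coordinate measures an objective gap. A candidate $(h,g)$ must satisfy $h\le\beta h_i$ or $g\le g_i-\gamma h$ for every stored pair. In this section $g$, $\beta$ and $\gamma$ have the meaning they have there, with $\beta,\gamma\in(0,1)$. On a given node, the restoration oracle either certifies that there is no improving integer point, or returns an optimal one, or returns an admissible fractional point. Taking $\beta$ close to $1$ makes the last outcome easier to attain. The next result limits how much this can help.

\begin{corollary}
Consider branch-and-filter on binary programs with zero objective, with two-way variable branching, and with a filter parameter $\beta=\beta(p)$. Suppose that its restoration oracle can be realized in polynomial time.
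\begin{enumerate}
\item If $\beta\le1-2p^{-1+\varepsilon}$ for a fixed $\varepsilon\in(0,1)$ and all large $p$, then $\SVP_{d^{C/\varepsilon}}$ can be solved in randomized polynomial time.
\item If $\beta\le1-2p^{-c_0}$ for all large $p$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Run the initialization and the first outer iteration on a feasible instance of \eqref{eq:bp}. Stop as soon as an integer point is found. This takes at most three linear programs and two oracle calls, and it cannot end with a certificate of infeasibility. So, if no integer point is found, a fractional point $x$ is admitted. With zero objective and no incumbent, $g$ is constant, and $x$ cannot pass the test on $g$. Hence $h(x)\le\beta h(x_0)\le\beta/2$, where $x_0$ is the root solution. In either case we have solved $\NI((1-\beta)/2)$, and Theorem~\ref{th:main} applies.
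\end{proof}

\section{Discussion}\label{sec:discussion}

Under the lattice assumption, the best integrality violation that can be guaranteed in randomized polynomial time for feasible binary programs is $1/2-p^{-1+o(1)}$. This is a worst-case statement, and it is compatible with the quick fractional returns observed in \cite{Dimou}. It shows that a guarantee explaining them must use some structure of the instances.

We have not proved NP-hardness at the margin $p^{-1+\varepsilon}$, and our constant $c_0$ is small. The lattice problems from which we reduce at that margin lie in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{AR}. It would be interesting to locate the exponent at which NP-hardness ends, and to decide whether $\NI(p^{-1+\varepsilon})$ reduces back to a lattice problem when $\varepsilon$ is small.

Finally, our proofs use the maximum in the definition of $h$, since they force only a small fraction of the coordinates to stay near $1/2$. They do not determine what can be achieved for the average violation, which is the quantity that the feasibility pump tries to reduce.

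\end{document}
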